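# On the Complexity of the Reduced Approximate Linear Program for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine value function approximations for network revenue management lead to a linear program with exponentially many constraints. Tong and Topaloglu (2014) generate these constraints by network flows and obtain an equivalent reduced linear program, with one block of variables for each time period. We ask whether the reduced linear program can itself be turned into a flow problem, and whether its time periods can be merged under stationary demand. We give lower bounds for both questions. They hold with stationary independent demand, one hub, unit capacities and at most two fare classes for each origin-destination pair. First, with three time periods, the reduced linear program has a strongly polynomial algorithm if and only if general linear programming has one. With two time periods, it has one on every network. Second, when the number $\tau$ of time periods is written in binary, computing the optimal objective value to a requested number of bits is PSPACE-complete. Under the strong exponential time hypothesis, the dependence of the running time on $\tau$ cannot be lowered to $\tau^{1-\eta}$ for any $\eta>0$ while remaining polynomial in the input length. The results concern exact or highly accurate solutions, not solutions with a fixed percent optimality gap.

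## 1 Introduction

An airline that uses bid prices attaches a value to a seat on each flight leg and accepts a request when the fare covers the value of the seats involved. The traditional source of these values is a deterministic linear program, in which demand is replaced by its expectation; see Talluri and van Ryzin (1998). This program has two computational virtues. On a network with one hub it is a minimum-cost flow problem, and its dimensions do not depend on the length of the selling horizon.

Adelman (2007) obtains a tighter revenue bound, along with bid prices that vary over time, by restricting the value functions of the dynamic program to be affine. The resulting linear program has exponentially many constraints. Tong and Topaloglu (2014) show that a most violated constraint can be found through a minimum-cost flow problem. They use this structure to derive an equivalent reduced linear program of polynomial size.

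The reduced linear program appears to have neither virtue of the deterministic one, but there are reasons to hope for both. It is assembled from one flow problem for each time period, so one may expect it to be a flow problem on a larger network, perhaps with gains on the arcs. Under stationary demand all of its blocks are identical, so one may expect to avoid the expansion over time, as Ford and Fulkerson (1958) do for maximum dynamic flows.

We establish barriers to both improvements. They hold on instances with one hub, unit capacities, stationary independent demand and at most two fare classes for each origin-destination pair.

First, three time periods suffice to encode any system of linear equations in bounded variables, with a number of itineraries linear in the size of the system. Consequently, a strongly polynomial algorithm for these instances would give one for linear programming, a long-standing goal; see Smale (1998). The number three is sharp, in that two-period instances have a strongly polynomial algorithm on every network.

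Second, if the number $\tau$ of time periods is written in binary, then computing the optimal objective value to a requested number of bits is PSPACE-complete. Under the strong exponential time hypothesis, it cannot be done in time $\tau^{1-\eta}$ times a polynomial in the input length. In this sense, no method improves on the exponent of $\tau$ that is needed just to write the reduced linear program down. These two lower bounds also apply to the bid prices for the first decision, and PSPACE-hardness persists with large capacities.

Our instances use small arrival probabilities and place information in the low-order bits of the solution. We make no claim about the difficulty of reaching, for example, a 1% optimality gap.

Earlier work on reductions has mostly produced positive results. The reduced linear program first appears in Kunnumkal and Topaloglu (2010), who derive it by Lagrangian relaxation. Vossen and Zhang (2015a) solve it by aggregating time periods and splitting them as needed, often with large savings. Vossen and Zhang (2015b) and Kunnumkal and Talluri (2016) give compact formulations for separable piecewise linear approximations. Laumer and Barz (2023) and Adelman et al. (2025) study nonseparable approximations. Kunnumkal and Talluri (2015) show that the affine approximation is NP-hard under multinomial logit choice. Our lower bounds apply to independent demand, where constraint generation is easy and the exact reduction is available.

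Our proofs draw on two other lines of work. Itai (1978), Průša and Werner (2015) and Ding et al. (2022) reduce general linear programs to two-commodity flows or to relaxations of labeling problems. Those target problems have constraint matrices with small entries, so they have strongly polynomial algorithms by Tardos (1986). Our reduction stores coefficients as probabilities, which lets it transfer strong polynomiality. Balaji et al. (2019) show that general Markov decision processes with a binary horizon are EXPTIME-complete. The closest precedent for our second result is Kawamura (2010), who proves that Lipschitz differential equations are PSPACE-complete. We borrow his idea of evaluating a quantified formula with layers of accumulators that are cleared by repeating a computation, a device related to Bennett (1973). His differential equation may have any efficiently computable Lipschitz right side. Here the dynamics are fixed by the revenue management model, and we can choose only the itineraries and their constant arrival probabilities.

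Section 2 sets up the model. Section 3 recalls the reduced linear program and proves two of its properties. Section 4 treats three time periods. Section 5 develops a model of computation based on running sums, and Section 6 embeds it in an airline network. Section 7 covers bid prices and large capacities, and Section 8 closes with open questions.

## 2 Problem Formulation

The flight legs form a set $\mathcal L$ and the itineraries form a set $\mathcal J$. Leg $i$ has an integer capacity $c_i\ge1$. Itinerary $j$ has a fare $f_j\ge 0$ and takes one seat on each leg in a nonempty set $\mathcal L_j$. We write $\mathcal J_i=\{j: i\in\mathcal L_j\}$. The time periods are $\mathcal T=\{0,\ldots,\tau-1\}$. Independently across periods, at most one request arrives in period $t$, and it is for itinerary $j$ with probability $p_{jt}$, where $\sum_j p_{jt}\le1$. Demand is *stationary* if $p_{jt}=p_j$ for all $t$. In that case we discard the itineraries with $p_j=0$.

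The remaining capacities form a vector $x\in\mathcal X=\prod_i\{0,\ldots,c_i\}$. The admissible decisions are $\mathcal U(x)=\{u\in\{0,1\}^{\mathcal J}: u_j\le x_i\ \forall j,\ i\in\mathcal L_j\}$. With $\chi_j$ denoting the incidence vector of $\mathcal L_j$, the value functions satisfy $V_\tau=0$ and

$$V_t(x)=V_{t+1}(x)+\max_{u\in\mathcal U(x)}\sum_{j\in\mathcal J}p_{jt}\Big\{f_ju_j+V_{t+1}(x-u_j\chi_j)-V_{t+1}(x)\Big\}.\tag{1}$$

In a *hub network*, each spoke has one leg into the hub and one leg out of it. An itinerary uses either one leg, or the inbound leg of one spoke and the outbound leg of another. A *simple hub instance* is an instance on such a network with unit capacities, stationary demand and at most two itineraries for each origin-destination pair.

All data are rational. An algorithm is strongly polynomial if it performs a number of arithmetic operations polynomial in the number of input entries, on numbers whose lengths are polynomial in the input length. We use the strong exponential time hypothesis (SETH) of Impagliazzo and Paturi (2001) through the following consequence. For no $\eta>0$ can the satisfiability of formulas in conjunctive normal form with $n$ variables be decided in time $2^{(1-\eta)n}$ times a polynomial in the length of the formula. Throughout, $a^+=\max\{a,0\}$.

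## 3 Reduced Linear Program

The affine approximation replaces $V_t(x)$ by $\theta_t+\sum_i v_{it}x_i$. With $\theta_\tau=v_{i\tau}=0$, its parameters solve

$$\begin{aligned}\min\quad&\theta_0+\sum_{i\in\mathcal L} v_{i0}c_i\\ \text{subject to}\quad&\theta_t-\theta_{t+1}+\sum_{i\in\mathcal L}(v_{it}-v_{i,t+1})x_i\ \ge\ \sum_{j\in\mathcal J}p_{jt}u_j\Big\{f_j-\sum_{i\in\mathcal L_j}v_{i,t+1}\Big\}\\&\hspace{5cm}\forall\,x\in\mathcal X,\ u\in\mathcal U(x),\ t\in\mathcal T.\end{aligned}\tag{2}$$

The slopes $v_{i,t+1}$ are the bid prices for the decision in period $t$. Tong and Topaloglu (2014) prove that problem (2) has the same optimal objective value as

$$\begin{aligned}\max\quad&\sum_{t\in\mathcal T}\sum_{j\in\mathcal J}p_{jt}f_jy_{jt}\\ \text{subject to}\quad&w_{i0}=c_i,\qquad w_{i,t+1}=w_{it}-\sum_{j\in\mathcal J_i}p_{jt}y_{jt}&&\forall\,i\in\mathcal L,\ t\in\mathcal T\\&y_{jt}\le w_{it},\qquad 0\le y_{jt}\le1&&\forall\,j\in\mathcal J,\ i\in\mathcal L_j,\ t\in\mathcal T.\end{aligned}\tag{3}$$

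We denote this value by $Z^*$. The variables $y$ determine the remaining capacities $w$. We omit the constraints $w\ge0$ because they are implied. Indeed, if $w_{it}\ge0$ and the constraints for period $t$ hold, then

$$w_{i,t+1}\ge\Big(1-\sum_{j}p_{jt}\Big)w_{it}\ge0.\tag{4}$$

With unit capacities, we say that itinerary $j$ is *fully open* in period $t$ if $y_{jt}=\min_{i\in\mathcal L_j}w_{it}$. Our first proposition gives a condition that forces this choice.

**Proposition 1** *Consider unit capacities and stationary demand. If $f_j>\tau\sum_{k\in\mathcal J}p_kf_k$, then itinerary $j$ is fully open in every period in every optimal solution to problem* (3).

**Proof** Suppose that $y_{jt}<\min_{i\in\mathcal L_j}w_{it}$. Increase $y_{jt}$ by a small $\eta>0$, and replace $y_{ks}$ by $(y_{ks}-p_j\eta)^+$ for all $k$ and all $s>t$. The new capacities satisfy $w'_{is}\ge w_{is}-p_j\eta$. If they are nonnegative in a period $s>t$, then $w'_{is}\ge(w_{is}-p_j\eta)^+$, so the constraints for that period hold. By (4) and induction, the new solution is feasible. The objective value rises by at least $p_j\eta\,(f_j-\tau\sum_kp_kf_k)>0$. □

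Next, we show that any instance with at most two legs per itinerary can be placed on a hub network. The construction is the bipartite doubling familiar from Nemhauser and Trotter (1975). We create a spoke for each leg $i$. An itinerary with legs $\{i,k\}$ gets two copies, one from spoke $i$ to spoke $k$ and one from $k$ to $i$. An itinerary with the single leg $i$ also gets two copies, one from spoke $i$ to the hub and one back. Fares, probabilities and capacities are inherited. We call the result the *doubled instance*.

**Proposition 2** *Suppose that each itinerary uses at most two legs and $\sum_jp_{jt}\le1/2$ for all $t$. Then the doubled instance has optimal objective value $2Z^*$. Averaging the two copies of each itinerary in an optimal solution gives an optimal solution to the original instance.*

**Proof** Assigning a feasible $y_{jt}$ to both copies of $j$ gives a feasible solution with twice the revenue. Conversely, take a feasible solution to the doubled instance and average the copies. For each $j\in\mathcal J_i$, one copy uses the inbound leg of spoke $i$ and the other uses its outbound leg. Thus the resulting $w_{it}$ is the average of the remaining capacities on these two legs, and $y_{jt}\le w_{it}$ is the average of two valid constraints. The averaged solution is feasible and earns half the revenue. □

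## 4 Encoding a General Linear Program

Fix an $m\times n$ matrix $A$ with $s$ nonzero entries and a vector $b$, where $m,n\ge1$. We build an instance with $\tau=3$ in which period 0 chooses a vector $z\in[0,1]^n$, period 1 multiplies it by $A$, and period 2 charges for the distance between $Az$ and $b$.

Define two additional columns by $A_{r0}=b_r-\sum_{k=1}^nA_{rk}$ and $A_{r,n+1}=-b_r$, and fix $z_0=0$ and $z_{n+1}=1$. For each row $r$, we have

$$\sum_{k=0}^{n+1}A_{rk}=0,\qquad\sum_{k=0}^{n+1}A_{rk}z_k=(Az-b)_r.\tag{5}$$

Set

$$\alpha_k=\sum_{r=1}^m|A_{rk}|,\qquad\Lambda=1+\sum_{k=0}^{n+1}\alpha_k,\qquad q=\frac1{4(m+n+2)},\qquad\varepsilon=\frac q{3\Lambda}.$$

There is a column leg $k$ for each $k=0,\ldots,n+1$, and there are two row legs $r^+$ and $r^-$ for each row $r$. All capacities are one. The itineraries are as follows.

- For each $A_{rk}\neq0$, an itinerary with fare 1 and probability $\varepsilon|A_{rk}|$ uses $\{k,r^+\}$ if $A_{rk}>0$ and $\{k,r^-\}$ if $A_{rk}<0$.
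- For each row $r$, an itinerary with fare 1 and probability $\varepsilon$ uses $\{r^+,r^-\}$.
- For $k=1,\ldots,n$, a *discount* itinerary with fare $\phi_k$ and probability $\varepsilon$ uses leg $k$ alone.
- For $k=0,\ldots,n+1$, an itinerary with fare 1 uses leg $k$ alone. Its probability brings $\sum_{j\in\mathcal J_k}p_j$ to $q$ if $k\le n$, and to $q-\varepsilon$ if $k=n+1$.

The last probabilities are positive because $\varepsilon(\alpha_k+1)\le q/3$. The total probability is at most $(n+2)q+m\varepsilon\le1/4$. We choose the discount fares as

$$\phi_k=\frac{(2-q)(q-\varepsilon)-\varepsilon^2\alpha_k/2}{1-(2-q)\varepsilon}.$$

Since $q\le1/16$, $\varepsilon\le q/3$ and $\varepsilon\alpha_k\le q/3$, we have $0<\phi_k<1$. For $k=1,\ldots,n$, let $R_k=\sum_{j\in\mathcal J_k}p_jf_j=q-\varepsilon+\varepsilon\phi_k$. The definition of $\phi_k$ and the bound $R_k\ge 2q/3$ give

$$\phi_k=(2-q)R_k-\varepsilon^2\alpha_k/2>R_k.\tag{6}$$

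**Proposition 3** *The doubled version of this instance is a simple hub instance with three time periods, $2m+n+2$ spokes and $O(s+m+n)$ itineraries. Its optimal objective value is*

$$\zeta-\varepsilon^3\min_{z\in[0,1]^n}\|Az-b\|_1$$

*for a number $\zeta$. The instance and $\zeta$ can be computed with $O(s+m+n)$ arithmetic operations on numbers of polynomial length. Every optimal solution to problem* (3) *yields a minimizer $z$.*

**Proof** We work with the instance before doubling. Consider an optimal solution. Since $\tau\sum_jp_jf_j\le3/4$, Proposition 1 shows that the itineraries with fare 1 are always fully open. The discount itineraries are fully open in the last period because their fares are positive.

Suppose that discount itinerary $k$ is not fully open in period 1. Raising its variable by a small $\eta$ earns $\varepsilon\eta\phi_k$ and lowers $w_{k2}$ by $\varepsilon\eta$. We restore feasibility by replacing $y_{j2}$ with $(y_{j2}-\varepsilon\eta)^+$ for $j\in\mathcal J_k$, which costs at most $\varepsilon\eta R_k$. By (6), this contradicts optimality.

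Hence every optimal solution has the following form for some $z\in[0,1]^n$. The variable of discount itinerary $k$ in period 0 is $1-z_k$, and all other variables are fully open. By (4), each such solution is feasible. It remains to compute its revenue.

For every column leg, $w_{k2}\le w_{k1}=1-q+\varepsilon z_k\le1-2q/3$. The total probability on a row leg is at most $\varepsilon\Lambda=q/3$, so its remaining capacity is at least $1-2q/3$ in periods 1 and 2. Therefore $y_{jt}=w_{kt}$ for all $j\in\mathcal J_k$ and $t=1,2$. For $1\le k\le n$, it follows that $w_{k2}=(1-q)w_{k1}$, and the itineraries on leg $k$ earn a constant plus

$$\varepsilon z_k\big\{-\phi_k+(2-q)R_k\big\}.$$

The itineraries on legs $0$ and $n+1$ earn a constant.

By (5), the capacities $w_{r^+,1}$ and $w_{r^-,1}$ are equal, and they do not depend on $z$. So the itinerary on $\{r^+,r^-\}$ earns a constant in periods 0 and 1. It consumes the same amount on both of its legs, and (5) gives

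$$w_{r^+,2}-w_{r^-,2}=-\varepsilon^2(Az-b)_r,\qquad w_{r^+,2}+w_{r^-,2}=\text{constant}-\varepsilon^2\sum_{k=1}^n|A_{rk}|z_k.$$

In period 2 it earns $\varepsilon\min\{w_{r^+,2},w_{r^-,2}\}$. The minimum of two numbers is half their sum minus half their distance. Adding all terms, the revenue is

$$\text{constant}+\sum_{k=1}^n\varepsilon z_k\big\{-\phi_k+(2-q)R_k-\varepsilon^2\alpha_k/2\big\}-\frac{\varepsilon^3}2\|Az-b\|_1.$$

The expression in braces is zero by (6). We find the constant by evaluating the solution with $z=0$, which takes a linear number of operations. Proposition 2 completes the proof. □

Proposition 3 identifies the horizon at which problem (3) becomes as hard as linear programming.

**Theorem 4** *There is a strongly polynomial algorithm that computes $Z^*$ for simple hub instances with $\tau=3$ if and only if there is one for linear programming. For $\tau=2$, problem* (3) *has a strongly polynomial algorithm for all networks, capacities and arrival probabilities.*

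**Proof** The "if" direction is immediate. For the converse, duality reduces linear programming to solving systems $Az=b$, $z\ge0$ with integer data, or reporting that they are infeasible. Let $M=\prod_r(1+|b_r|+\sum_k|A_{rk}|)$. By Cramer's rule, a feasible system has a solution in $[0,M]^n$. Thus Proposition 3, applied to $A$ and $b/M$, decides feasibility with one evaluation of $Z^*$. To find a solution, we go through the columns and delete each one whose removal preserves feasibility. The remaining columns are linearly independent, and Gaussian elimination gives the solution. All of these steps are strongly polynomial.

For $\tau=2$, the constraints $y_{j0}\le w_{i0}$ are redundant. Replace $p_{j0}y_{j0}$ by a new variable with bounds $0$ and $p_{j0}$. The constraint matrix now has entries in $\{-1,0,1\}$. Tardos (1986) solves any linear program with a number of arithmetic operations polynomial in the encoding length of its constraint matrix alone, on numbers of polynomial length. □

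Minimum-cost flow problems have strongly polynomial algorithms even with gains on the arcs; see Dadush et al. (2024). A strongly polynomial reduction of problem (3) to such a flow problem would therefore give a strongly polynomial algorithm for every linear program. In contrast, the exact dynamic program (1) reaches only $O(|\mathcal J|^2)$ states in periods 0, 1 and 2, so it is strongly polynomial when $\tau=3$. The difficulty in Theorem 4 comes from the approximation.

## 5 Computing with Running Sums

We turn to long horizons. When all itineraries are fully open, each remaining capacity accumulates minima of capacities over time. In this section, we show that accumulations and positive parts can carry out long computations.

A *signal* is an integer-valued function on the integers that vanishes at negative arguments. For a signal $X$ and an integer $d\ge0$, define

$$SX(t)=\sum_{s\le t}X(s),\qquad IX(t)=\sum_{s<t}X(s),\qquad X^{[d]}(t)=X(t-d).$$

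A *program* starts with $X_0(t)=\mathbf 1(t=0)$ and defines

$$X_k=\Big(\sum_{l<k}\big\{\lambda_{kl}X_l+\mu_{kl}\,SX_l\big\}\Big)^+,\qquad k=1,\ldots,K,\tag{7}$$

where the coefficients are integers written in binary. It *accepts before $T$* if $X_K(t)>0$ for some $t<T$. The first part of the next proposition adapts the layered construction of Kawamura (2010).

**Proposition 5** *Given a quantified Boolean formula with $n$ variables, we can construct in polynomial time a program that accepts before $3^n$ if and only if the formula is true. Given an unquantified formula with $n$ variables, we can construct in polynomial time a program that accepts before $2^n$ if and only if the formula is satisfiable.*

**Proof** Let $B\in\{2,3\}$. The values in (7) at time $t$ do not depend on later times, so we consider only $0\le t<B^n$. On this range, $X_1=SX_0$ is the constant 1, and $SX_1-X_1$ equals $t$.

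For an integer $h$, we have $\mathbf 1(X\ge h)=(X-h+1)^+-(X-h)^+$. For signals with values in $\{0,1\}$, negation is $1-X$ and conjunction is $(X+X'-1)^+$. So a comparison or a Boolean operation takes a constant number of lines. We obtain the digits in $t=\sum_{i=1}^nd_iB^{i-1}$ by setting $r_n=t$ and

$$d_i=\sum_{h=1}^{B-1}\mathbf 1(r_i\ge hB^{i-1}),\qquad r_{i-1}=r_i-B^{i-1}d_i.$$

For the second claim, we take $B=2$ and evaluate the formula at these digits.

For the first claim, take $B=3$ and write the formula as $Q_n\xi_n\cdots Q_1\xi_1\,\Phi_0(\xi_1,\ldots,\xi_n)$. Let $\circ_i$ be disjunction if $Q_i$ is existential and conjunction otherwise. Define

$$\Phi_i(\xi_{i+1},\ldots,\xi_n)=\Phi_{i-1}(0,\xi_{i+1},\ldots,\xi_n)\circ_i\Phi_{i-1}(1,\xi_{i+1},\ldots,\xi_n).$$

Form the signals $\xi_i=\mathbf 1(d_i=1)$ and $E_i=\xi_1\wedge\cdots\wedge\xi_i$, with $E_0=1$. Starting from $F_0=\Phi_0(\xi_1,\ldots,\xi_n)$, define

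$$M_i=S\big(F_{i-1}\wedge\mathbf 1(d_i=0)\big)-S\big(F_{i-1}\wedge\mathbf 1(d_i=2)\big),\qquad F_i=E_i\wedge(M_i\circ_iF_{i-1}).$$

We show by induction that $M_i$ has values in $\{0,1\}$ and $F_i=E_i\,\Phi_i(\xi_{i+1},\ldots,\xi_n)$.

Consider a block of $3^i$ consecutive times on which $d_{i+1},\ldots,d_n$ are fixed. In this block, $E_{i-1}=1$ at exactly three times $t_0<t_1<t_2$, at which $d_i$ is 0, 1 and 2. By the induction hypothesis, $F_{i-1}$ equals $\Phi_{i-1}(0,\cdot)$ at $t_0$ and $t_2$, equals $\Phi_{i-1}(1,\cdot)$ at $t_1$, and is zero elsewhere in the block. The contributions of each complete block to $M_i$ therefore cancel. Hence $M_i$ equals $\Phi_{i-1}(0,\cdot)$ on $[t_0,t_2)$ and is zero on the rest of the block. Since $E_i=1$ only at $t_1$, the induction step follows.

The signal $F_n$ is positive at some time before $3^n$ exactly when the formula is true. □

Our airline network will not implement (7) directly, because it necessarily performs two summations between consecutive positive parts. It will implement a *cascade*, which starts with $U_0(t)=\mathbf 1(t\ge0)$ and has gates

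$$Y_k=I\Big(\sum_{l<k}\gamma_{kl}U_l\Big),\qquad U_k=I\big(Y_k^+\big),\qquad k=1,\ldots,G,\tag{8}$$

with integer coefficients $\gamma_{kl}$. We cancel the unwanted summations by running several delayed copies of the program and taking differences.

**Proposition 6** *Given a program with $K\ge1$ lines, we can construct in polynomial time a cascade with the following property. For every $T\ge1$ and $\tau=T+2K+4$, the nonnegative integer $\sum_{t<\tau}U_G(t)$ is positive if and only if the program accepts before $T$.*

**Proof** Call a signal *available* if it is an integer combination of the signals $Y_l^+$ of the gates built so far. If $W$ is available, then one more gate has $Y=I^2W$, which makes $(I^2W)^+$ available. Let $D=2K+3$. We make $D!\,X_k^{[d]}$ available for all $k=0,\ldots,K$ and $2k+3\le d\le D$.

We begin with $k=0$. The gate $Y_1=IU_0$ gives $U_1(t)=\binom t2$ for $t\ge0$. For any integer $h$, a further gate gives

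$$I(6U_1-hU_0)(t)=t\,\{g(t)-h\},\qquad\text{where } g(t)=(t-1)(t-2).$$

Thus $t\,(g(t)-h)^+$ can be made available. For integers $g$ and $h$,

$$(g-h+1)^+-2(g-h)^++(g-h-1)^+=\mathbf 1(g=h).$$

Take $h=g(d)$ with $d\ge3$. The only positive solution to $g(t)=g(d)$ is $t=d$, so three gates make $d\,X_0^{[d]}$ available. Since $d$ divides $D!$, the signal $D!\,X_0^{[d]}$ is available too.

For the induction step, telescoping gives $I(X^{[d-1]}-X^{[d]})=X^{[d]}$, and we have $IX^{[d-1]}=(SX)^{[d]}$. Hence

$$I^2\big(X^{[d-2]}-2X^{[d-1]}+X^{[d]}\big)=X^{[d]},\qquad I^2\big(X^{[d-2]}-X^{[d-1]}\big)=(SX)^{[d]}.$$

It follows from (7) that $D!\,X_k^{[d]}=(I^2W)^+$, where

$$W=D!\sum_{l<k}\Big\{\lambda_{kl}\big(X_l^{[d-2]}-2X_l^{[d-1]}+X_l^{[d]}\big)+\mu_{kl}\big(X_l^{[d-2]}-X_l^{[d-1]}\big)\Big\}.$$

This signal is available because $d-2\ge2l+3$ for all $l<k$.

The construction uses $O(K^2)$ gates with coefficients of polynomial length. Its last gate has $Y_G^+=D!\,X_K^{[D]}$. Thus $U_G$ is nonnegative and nondecreasing, and $U_G(\tau-1)=D!\sum_{t<T}X_K(t)$. □

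## 6 Dependence on the Number of Time Periods

We now embed a cascade in an airline network. Remaining capacities can only decrease, so we use the standard device of representing a signed quantity by a difference. Fix a cascade with $G$ gates and a horizon $\tau\ge2$. Set

$$C=1+\sum_{k,l}|\gamma_{kl}|,\qquad H=C\tau^2,\qquad\rho=\frac1{8(G+2)\tau^2H^G},\qquad\delta=\frac\rho{G+2},\qquad\varepsilon=\frac\delta{3C},$$

and let $q_k=(G+1-k)\delta$ for $k=0,\ldots,G$.

Gate $k\ge1$ has three legs $a_k$, $b_k$ and $e_k$. Gate 0 has the single leg $a_0$. All capacities are one. There are three kinds of itineraries, all with fare 1.

- For $l<k$ with $\gamma_{kl}\ne0$, there are three *links*, each with probability $|\gamma_{kl}|\,\varepsilon^{2k-2l-1}$. If $\gamma_{kl}>0$, they use $\{a_l,b_k\}$, $\{e_l,a_k\}$ and $\{e_l,e_k\}$. If $\gamma_{kl}<0$, they use $\{e_l,b_k\}$, $\{a_l,a_k\}$ and $\{a_l,e_k\}$. Links that would use $e_0$ are omitted.
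- For $k\ge1$, a *comparison* itinerary with probability $\varepsilon$ uses $\{a_k,b_k\}$.
- Each leg has a *local* itinerary that uses this leg alone. For a leg of gate $k$, we choose its probability so that the local itinerary, the comparison itinerary on this leg (if any) and the links from this leg to later gates have total probability $q_k$.

On any leg, the comparison itinerary and the links to later gates have total probability below $2C\varepsilon$. Since $q_k\ge3C\varepsilon$, each local probability exceeds $\varepsilon$.

Finally, we split off probability $\varepsilon$ from each of the local itineraries on $a_G$ and $e_G$ to form a second fare class. In instance $a$, the new class on $a_G$ has fare 2. In instance $e$, the new class on $e_G$ has fare 2. All other fares remain 1.

**Proposition 7** *The doubled versions of instances $a$ and $e$ are simple hub instances with $\tau\sum_jp_jf_j<1$, in which all itineraries are always fully open at the optimum. They can be constructed in time polynomial in $\log\tau$ and the length of the cascade. Their optimal objective values $Z^a$ and $Z^e$ satisfy*

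$$\Big|\frac{Z^a-Z^e}{2\varepsilon^{2G+1}}-\sum_{t<\tau}U_G(t)\Big|\le\frac14.$$

**Proof** The integer $1/\varepsilon$ has $O(G\log(C\tau))$ bits, and every probability is an integer multiple of $\varepsilon^{2G}$. This gives the bound on the construction time.

We work with the instances before doubling. The total probability on a leg of gate $k$ lies between $q_k$ and $q_k+C\varepsilon=q_k+\delta/3\le\rho$. There are $3G+1$ legs, so $\tau\sum_jp_jf_j\le2\tau(3G+1)\rho<1/2$. Hence Proposition 2 applies, and Proposition 1 applies both before and after doubling. In particular, instances $a$ and $e$ have the same optimal solution, in which everything is fully open. We write $w_t(i)$ for its remaining capacities.

We first identify the leg that limits each link. All remaining capacities, and hence all $y_{jt}$, lie in $[1-\rho\tau,1]$. Let $l<k$. In each period, a leg of gate $k$ loses at most $q_k+\delta/3$, whereas a leg of gate $l$ loses at least

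$$q_l(1-\rho\tau)\ge q_k+\delta-\rho^2\tau\ge q_k+7\delta/8.$$

All legs start at one. Therefore the variable of a link always equals the remaining capacity of its leg in the earlier gate.

Let $\sigma_{kt}$ be the consumption on $b_k$ in period $t$ by the links from earlier gates. Let $\sigma'_{kt}$ be the corresponding consumption on $a_k$, which is also the one on $e_k$. With the convention $w_t(e_0)=0$, we have

$$\sigma_{kt}-\sigma'_{kt}=\sum_{l<k}\gamma_{kl}\,\varepsilon^{2k-2l-1}\big\{w_t(a_l)-w_t(e_l)\big\}.$$

Using $\min\{x,x'\}=x-(x-x')^+$ for the comparison itinerary, the capacities of gate $k\ge1$ evolve as

$$\begin{aligned}w_{t+1}(a_k)&=(1-q_k)\,w_t(a_k)+\varepsilon\,\big(w_t(a_k)-w_t(b_k)\big)^+-\sigma'_{kt},\\ w_{t+1}(b_k)&=(1-q_k)\,w_t(b_k)+\varepsilon\,\big(w_t(b_k)-w_t(a_k)\big)^+-\sigma_{kt},\\ w_{t+1}(e_k)&=(1-q_k)\,w_t(e_k)-\sigma'_{kt}.\end{aligned}$$

Define the scaled differences

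$$\hat Y_k(t)=\frac{w_t(a_k)-w_t(b_k)}{\varepsilon^{2k-1}},\qquad\hat U_k(t)=\frac{w_t(a_k)-w_t(e_k)}{\varepsilon^{2k}}.$$

Then $\hat U_0(t)=(1-q_0)^t$. For $k\ge1$, both differences start at zero. Subtracting the equations above gives the exact recursions

$$\begin{aligned}\hat Y_k(t+1)&=(1-q_k+\varepsilon)\,\hat Y_k(t)+\sum_{l<k}\gamma_{kl}\hat U_l(t),\\ \hat U_k(t+1)&=(1-q_k)\,\hat U_k(t)+\hat Y_k(t)^+.\end{aligned}\tag{9}$$

The two leading factors lie in $[1-\rho,1]$. Replacing them by one gives the cascade (8).

It remains to bound the effect of this replacement. Let $\|\cdot\|$ denote the largest absolute value over $\mathcal T$. Induction on $k$ in (9) gives $\|\hat Y_k\|\le C\tau H^{k-1}$ and $\|\hat U_k\|\le H^k$. Let $\Delta_k=\max_{l\le k}\|\hat U_l-U_l\|$, so that $\Delta_0\le\rho\tau$. Adding the one-period discrepancies, and noting that the positive part is 1-Lipschitz, we get

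$$\begin{aligned}\|\hat Y_k-Y_k\|&\le\tau\big\{\rho\,C\tau H^{k-1}+C\Delta_{k-1}\big\},\\ \|\hat U_k-U_k\|&\le\tau\big\{\rho H^k+\|\hat Y_k-Y_k\|\big\}\le2\rho\tau H^k+H\Delta_{k-1}.\end{aligned}$$

Thus $\Delta_k\le(2k+1)\rho\tau H^k$, and the choice of $\rho$ yields $\tau\Delta_G\le1/4$.

The revenues of the two instances differ by $\varepsilon\sum_{t<\tau}\{w_t(a_G)-w_t(e_G)\}=\varepsilon^{2G+1}\sum_{t<\tau}\hat U_G(t)$. Doubling multiplies this difference by two. □

We can now state the main result. In the *stationary value problem*, the input is an instance with stationary demand, with $\tau$ and all other data in binary, together with an integer $\kappa$ in unary. The output is a number within $2^{-\kappa}$ of $Z^*$. We use $N$ for the length of the input.

**Theorem 8** *The stationary value problem can be solved in polynomial space. The following statements hold even for simple hub instances with fares in $\{1,2\}$.*

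(a) *The problem is PSPACE-hard, under a polynomial-time reduction that makes two calls.*

(b) *Under SETH, there is no algorithm with running time $\tau^{1-\eta}N^{O(1)}$ for any fixed $\eta\in(0,1)$.*

**Proof** For the upper bound, round every $y_{jt}$ in an optimal solution down to a multiple of $2^{-\kappa'}$. The remaining capacities can only increase, so the solution stays feasible. It loses at most $2^{-\kappa'}\tau\max_jf_j$, which is below $2^{-\kappa}$ for a polynomially bounded $\kappa'$. A nondeterministic machine can guess a rounded solution one period at a time. It stores only the period, the remaining capacities and the accumulated revenue, all of which have polynomial length. Nondeterministic polynomial space equals PSPACE by Savitch (1970), so binary search finds the best rounded revenue in polynomial space.

For the lower bounds, take a program and a time $T$, and apply Propositions 6 and 7 with $\tau=T+2K+4$. Estimates of $Z^a$ and $Z^e$ with errors of at most $\varepsilon^{2G+1}/8$ determine the integer $\sum_{t<\tau}U_G(t)$ with an error of at most $3/8$. This accuracy needs only polynomially many bits. Hence two calls decide whether the program accepts before $T$.

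Deciding the truth of a quantified Boolean formula is PSPACE-complete by Stockmeyer and Meyer (1973), so the first claim of Proposition 5 gives (a). With the second claim, we have $\tau=2^n+2K+4$, where $K$ and $N$ are polynomial in the length of the formula. An algorithm as in (b) would decide satisfiability in time $2^{(1-\eta)n}$ times a polynomial. □

Unless P = PSPACE, no polynomial-time procedure can replace problem (3) by a linear program with the same optimal objective value and size polynomial in $N$. This conclusion does not depend on how the new variables are chosen. Part (b) applies in particular to adaptive aggregation of time periods, when it is run to the requested accuracy.

## 7 Bid Prices and Large Capacities

An airline may need only the bid prices $v_{i1}$ for the decision in period 0, rather than the revenue bound. On our instances, these bid prices determine the bound. The proof reads a solution to problem (3) as a distribution over states and decisions, in the spirit of Vossen and Zhang (2015b).

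**Proposition 9** *Parts* (a) *and* (b) *of Theorem 8 also hold for the problem of approximating, within $2^{-\kappa}$ in each component, the vector $\{v_{i1}:i\in\mathcal L\}$ of some optimal solution to problem* (2).

**Proof** Take either instance of Proposition 7. Let $(\theta,v)$ and $(w,y)$ be optimal for problems (2) and (3). Let $\omega$ be uniform on $(0,1]$, and in period $t$ set $x_i=\mathbf 1(\omega\le w_{it})$ and $u_j=\mathbf 1(\omega\le y_{jt})$. Then $u\in\mathcal U(x)$. The expected slack of the corresponding constraint in problem (2) is

$$\theta_t+\sum_iv_{it}w_{it}-\theta_{t+1}-\sum_iv_{i,t+1}w_{i,t+1}-\sum_jp_jf_jy_{jt}.$$

These quantities add up over $t$ to $Z^*-Z^*=0$, so each slack is zero with probability one.

For $t\ge1$, every $w_{it}$ is below one. The pair $(x,u)=(0,0)$ then has positive probability, and its constraint gives $\theta_t=\theta_{t+1}$. Thus $\theta_1=0$, and the zero expected slack in period 0 gives

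$$Z^*=\sum_jp_jf_j+\sum_iv_{i1}\Big(1-\sum_{j\in\mathcal J_i}p_j\Big).$$

Approximate bid prices therefore give $Z^*$ within $|\mathcal L|\,2^{-\kappa}$. □

The instances of Proposition 7 have one seat on each leg and very light demand. Neither feature is needed for PSPACE-hardness.

**Proposition 10** *Fix any integer $\bar c$. The stationary value problem is PSPACE-hard on hub networks with fares in $\{1,2\}$ in which every leg has capacity $c_i\ge\bar c$ and total expected demand between $c_i-1$ and $c_i$.*

**Proof** Take either instance of Proposition 7, with horizon $\tau$. We may assume that $\bar c\ge1$. Let $\tau_0$ be $\bar c$ times a common denominator of the probabilities. Extend the horizon to $\tau_0+\tau$ and set $c_i=1+\tau_0\sum_{j\in\mathcal J_i}p_j$. These numbers have polynomial length and satisfy the stated conditions.

Any choice of $y_{jt}\in[0,1]$ in the first $\tau_0$ periods keeps all remaining capacities at or above one through period $\tau_0$. Suppose that one of these variables is below one. We raise it by a small $\eta$ and adjust only the last $\tau$ periods, as in the proof of Proposition 1. The revenue rises by at least $p_j\eta\,(f_j-\tau\sum_kp_kf_k)>0$.

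Hence an optimal solution has $y_{jt}=1$ for $t<\tau_0$ and enters period $\tau_0$ with unit capacities. Its value is $\tau_0\sum_jp_jf_j$ plus the optimal objective value of the original instance. □

## 8 Conclusions

We examined whether the reduced linear program of Tong and Topaloglu (2014) can recover the flow structure of the deterministic linear program or its independence from the horizon. On simple hub instances, a strongly polynomial algorithm for three time periods would give one for all linear programs. For long horizons, highly accurate evaluation is PSPACE-complete, and under SETH it needs time nearly linear in the number of periods. With unit capacities every separable function of the state is affine, so these lower bounds also hold for the separable piecewise linear approximation.

Our constructions use many flight legs, and the one in Section 6 needs many bits of accuracy. We do not know whether the dependence on the horizon can be made polylogarithmic for a fixed network. The best tradeoff between running time and accuracy under stationary demand also remains to be determined.
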